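# On closedness conditions for semialgebraic cones: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a fixed closed convex cone, semialgebraic over the rationals. We determine the complexity of deciding whether $AK+P$ is closed, where the matrix $A$ and the generators of the polyhedral cone $P$ form the input. If the dual cone of every face of $K^*$ is the sum of $K$ and a polyhedral cone, then the problem is solvable in polynomial time over every fixed real number field. For every other $K$ it is coNP-complete over a suitable real number field. The first class contains the duals of nice cones and all cones in $\mathbb R^3$. The second contains the cone of 3 by 3 positive semidefinite matrices with constant diagonal. The same dichotomy holds for deciding whether a conic program with a feasible dual satisfies strong duality for all right hand sides.

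**Mathematics Subject Classifications (2020).** 90C46, 90C25, 90C60, 52A20.

## 1 Introduction

For a linear program with an additional conic constraint, Farkas' lemma and strong duality depend on the closedness of a cone

$$AK+P:=\{Ax+y: x\in K,\ y\in P\}.$$

Here $K\subseteq\mathbb R^n$ is a closed convex cone, $A$ is an $m$ by $n$ matrix, and $P\subseteq\mathbb R^m$ is a polyhedral cone. The usual relative interior conditions are sufficient for closedness, but not necessary. We ask for which cones $K$ there is an efficient test that is both necessary and sufficient.

We use the terminology of [15]. All cones contain the origin. The *dual cone* of a set $S$ is $S^*:=\{h:h^Tx\ge0\ (x\in S)\}$. We write $\operatorname{cone}S$ for the convex cone generated by $S$, and $\operatorname{cone}B$ for the one generated by the columns of a matrix $B$.

Our starting point is the conic case of Theorem 1.1 in Ujvári's paper [18].

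**THEOREM 1.1.** *Let $K$ be a closed convex cone, and let $P$ be a polyhedral cone. Then,*

*a) $AK+P$ is closed if and only if $K+A^{-1}(P)$ is closed,*

*b) both cones are closed if $(A^TP^*)\cap\operatorname{ri}K^*\ne\emptyset$.*

Pataki [12] found a simple exact criterion for the closedness of $AK$ when $K^*$ is *nice*, that is when $G^*=K+G^\perp$ for every face $G$ of $K^*$. Liu and Pataki [9] characterized nonclosedness for arbitrary closed convex cones by the existence of certain facial reduction sequences. This does not determine how hard it is to find or exclude such sequences. We will see that the dividing line is the following weakening of niceness.

A closed convex cone $K$ will be called *finitely completable* if for every face $G$ of $K^*$ there is a finite set $V_G$ such that

$$G^*=K+\operatorname{cone}V_G. \tag{1}$$

Throughout, *semialgebraic* sets and mappings are defined by polynomials with rational (equivalently, real algebraic) coefficients. For a fixed cone $K$ and a fixed real number field $\mathbb F$, consider the following problem in the Turing model:

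$\mathrm{CL}(K,\mathbb F)$: given matrices $A$ and $B$ over $\mathbb F$, is $AK+\operatorname{cone}B$ closed?

Thus $n$ is constant, while the numbers of rows and columns of $B$ are arbitrary. Our main result is the following.

**THEOREM 1.2.** *Let $K$ be a semialgebraic closed convex cone. Then $\mathrm{CL}(K,\mathbb F)$ belongs to coNP for every real number field $\mathbb F$. Furthermore,*

*a) if $K$ is finitely completable, then $\mathrm{CL}(K,\mathbb F)$ is solvable in polynomial time for every $\mathbb F$,*

*b) otherwise there is a real number field $\mathbb F_0$ such that $\mathrm{CL}(K,\mathbb F)$ is coNP-complete for every $\mathbb F\supseteq\mathbb F_0$.*

In case b), unless NP = coNP, no family of constraint qualifications with polynomially verifiable certificates can cover all the closed instances.

Some assumption on $K$ is needed: for a certain fixed entropy cone, closedness of linear images is undecidable [19]. It also matters that $P$ is given by generators, which is the form in which it arises in duality theory. If $P$ is given by inequalities, then Theorem 1.1 a) and quantifier elimination in $\mathbb R^n$ decide closedness in polynomial time.

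In Section 2 we describe finite completability in terms of extreme rays. The upper bounds of Theorem 1.2 are proved in Section 3. Section 4 encodes satisfiability by polytopes near the moment curve, and Section 5 embeds this construction in every cone of case b). Section 6 treats duality and semidefinite examples, including the case where the cone is part of the input.

## 2 Finite completion

In this section we derive a closedness test for finitely completable cones, and identify what the other cones have in common.

For $h\in K^*$, let $G(h)$ be the face of $K^*$ that contains $h$ in its relative interior:

$$G(h)=\{g\in K^*: h-\lambda g\in K^*\text{ for some }\lambda>0\}.$$

The first lemma is a form of the facial reduction principle of Borwein and Wolkowicz [6]; see also [12].

**LEMMA 2.1.** *Let $h\in\operatorname{ri}(K^*\cap A^TP^*)$ and $G:=G(h)$. Then $\operatorname{cl}(AK+P)=AG^*+P$.*

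*Proof.* As $h\in\operatorname{ri}G$, the cone $AG^*+P$ is closed by Theorem 1.1 b). The face $G$ contains all of $K^*\cap A^TP^*$ ([15], Theorem 18.1). Hence

$$(AK+P)^*=\{y\in P^*:A^Ty\in K^*\}=\{y\in P^*:A^Ty\in G\}=(AG^*+P)^*.$$

Taking dual cones gives the statement. □

Combining the lemma with (1), we obtain

**THEOREM 2.1.** *Let $K$ be finitely completable, and let $G$ be as in Lemma 2.1. Then $AK+P$ is closed if and only if $V_G\subseteq K+A^{-1}(P)$.* □

If $K^*$ is nice, then $K$ is finitely completable. This covers polyhedral, second-order and semidefinite cones [12]. Every closed convex cone in $\mathbb R^3$ is finitely completable as well: a proper face $G$ of its dual has dimension at most two, so $G^*$ itself is generated by at most four vectors.

The property passes to direct products, since their faces are products of faces. So for a product of $q$ cones in $\mathbb R^3$, once $G$ is known, closedness amounts to at most $4q$ feasibility problems. This applies to products of exponential cones, whose duals are not facially exposed and therefore not nice (see [13]).

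Let $T$ be a pointed closed convex cone, and let $D\subseteq T$ be a convex cone. We denote by $E(T,D)$ the set of unit vectors that span an extreme ray of $T$ and do not belong to $D$.

**LEMMA 2.2.** *Let $G$ be a face of $K^*$, and let $\pi:\mathbb R^n\to\mathbb R^p$ be a linear surjection with kernel $G^\perp$. Put $D:=\pi K$ and $T:=\operatorname{cl}D$. Then $T$ is pointed, and (1) holds with a finite set $V_G$ if and only if $E(T,D)$ is finite. In this case $|E(T,D)|+2n$ vectors suffice.*

*Proof.* The mapping $\pi^T$ takes $D^*$ bijectively onto $K^*\cap\operatorname{span}G=G$. Thus $D^*$ has an interior point, $T$ is pointed, and $G^*=\pi^{-1}(T)$.

If (1) holds, then $T=D+\operatorname{cone}\pi V_G$. So every extreme ray of $T$ outside $D$ is spanned by an element of $\pi V_G$. Conversely, $T$ is generated by its extreme rays. Hence we may take for $V_G$ one preimage of each element of $E(T,D)$, together with a basis of $G^\perp$ and its negative. □

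**LEMMA 2.3.** *Let $K$ be semialgebraic. If $K$ is finitely completable, then the sets $V_G$ can be chosen with uniformly bounded cardinality. Otherwise (1) fails for a semialgebraic face $G$.*

*Proof.* Use the orthogonal projections onto $\operatorname{span}G(h)$ in Lemma 2.2. The resulting sets $E_h$ ($h\in K^*$) form a semialgebraic family. The finite members of such a family have at most $\nu$ elements, for some constant $\nu$ (see [4]). This proves the first statement. It also shows that the set of those $h$ for which $E_h$ is infinite is semialgebraic. If this set is nonempty, it contains a point with algebraic coordinates. □

## 3 Algorithms

In this section we prove Theorem 1.2 a) and membership in coNP. Constants may depend on $K$ and $\mathbb F$.

A *lifted* cone or polytope is one given as the projection of the solution set of an explicit system of linear inequalities. For cones the system is taken to be homogeneous. Since

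$$\{x:\exists u,\ A_1x+A_2u\ge0\}=A_1^{-1}\bigl(\operatorname{cone}(A_2,-A_2,I)\bigr),$$

the lifted cones are the cones given in the form $A^{-1}(\operatorname{cone}B)$. Lifted descriptions of sums, linear images and preimages can be written down in polynomial time. By linear programming duality, so can a lifted description of the dual cone of a lifted cone or of a nonempty lifted polytope. Even in fixed dimension, a lifted cone may have exponentially many facets.

A *simple description* of a set is a prenex first-order formula over the reals with a bounded number of variables and with integer polynomials of bounded degree. The number of polynomials is unrestricted. Its *height* is the largest bit length of a coefficient. Coefficients from $\mathbb F$, and a bounded number of further algebraic numbers of bounded degree, can be accommodated by a bounded number of extra variables.

We need two consequences of cylindrical algebraic decomposition ([1], Chapter 11).

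(F1) Given a simple description of a set, one can decide in polynomial time whether the set is empty. If it is not, one can find in it a point with algebraic coordinates of bounded degree.

(F2) A nonempty set with a simple description of height $\tau$ contains a point whose coordinates are roots of nonzero integer polynomials of bounded degree and height $O(\tau)$. In particular, a positive number with such a description lies between $2^{-O(\tau)}$ and $2^{O(\tau)}$.

The bounds in (F2) do not depend on the number of polynomials. Indeed, there are boundedly many projection steps, and each new polynomial is computed from at most two earlier ones.

The next lemma adapts the central cutting plane method (see [7]) to exact computation. The set $S$ need not be closed or full-dimensional.

**LEMMA 3.1.** *Given a simple description of a convex set $S\subseteq\mathbb R^n$, and a lifted cone $Q\subseteq\mathbb R^n$ over $\mathbb F$, one can decide in polynomial time whether $S\cap Q$ is empty. If it is not, one can find in it an algebraic point of bounded degree.*

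*Proof.* Write $Q=A^{-1}(\operatorname{cone}B)$. By Farkas' lemma, $Q$ is defined by the inequalities $y^TAx\ge0$, where $y$ runs over the vertices of

$$W:=\{y:B^Ty\ge0,\ \|y\|_\infty\le1\}.$$

By Cramer's rule, the heights of these inequalities and of the description of $S$ have a common polynomial bound $\tau$.

Linear programs with real algebraic data are solvable in time polynomial in their size and in the degree of the field generated by the data [2]. So for an algebraic point $x$ of bounded degree we can find a vertex of $W$ minimizing $y^TAx$. This either verifies that $x\in Q$, or yields one of the above inequalities that $x$ violates.

By (F2), if $S\cap Q$ is nonempty, then it meets a known cube of radius $2^{O(\tau)}$. Let $S_0$ be the intersection of $S$ with this cube.

Suppose $S_i$ has been constructed. If it is empty, we stop. Otherwise let $d:=\dim S_i$, and let $v_i$ be the supremum of the $d$-volumes of the $d$-simplices in $S_i$. By (F1), find such a simplex $\Delta_i$ of volume greater than $v_i/2$. (For $d=0$ take the single point of $S_i$.) If the centroid of $\Delta_i$ belongs to $Q$, we stop. Otherwise we obtain $S_{i+1}$ by adding a violated inequality. Throughout, $S_i\cap Q=S_0\cap Q$.

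It remains to bound the number of steps. Let $d\ge1$. Every point of $S_i$ has barycentric coordinates in $[-2,2]$ with respect to $\Delta_i$, since otherwise exchanging a vertex would more than double the volume. Hence

$$v_i\le\operatorname{vol}_dS_i\le c_1\operatorname{vol}_d\Delta_i\le c_1v_i$$

with a constant $c_1$. A cut that removes the centroid removes at least a fixed fraction of $\Delta_i$, and therefore a fixed fraction of $S_i$.

On the other hand, (F2) gives $2^{-O(\tau)}\le v_i\le2^{O(\tau)}$, independently of $i$. So within $O(\tau)$ steps the algorithm stops or the dimension drops. The total number of steps is $O(\tau)$, and each takes polynomial time. □

*Proof of the upper bounds in Theorem 1.2.* Let $P:=\operatorname{cone}B$ and $Q:=A^{-1}(P)$. Then $Q^*=A^TP^*$ is a lifted cone.

First we find a maximal linearly independent subset of $K^*\cap Q^*$. Given $h_1,\dots,h_j$, apply Lemma 3.1 to $Q^*$ and each of the sets

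$$\{h\in K^*:w^Th>0\},\qquad\{h\in K^*:w^Th<0\},$$

where $w$ runs over a basis of $\{h_1,\dots,h_j\}^\perp$. This gives a further vector or proves maximality. The number of calls is bounded, so degrees stay bounded and sizes stay polynomial. The sum $h$ of the vectors found lies in $\operatorname{ri}(K^*\cap Q^*)$. We now have a simple description of the face $G=G(h)$ of Lemma 2.1.

Suppose that $K$ is finitely completable. By Lemma 2.3, condition (1) is a simple description of a nonempty set of tuples $V_G$ of bounded length. Find such a tuple by (F1). By Theorem 2.1, $AK+P$ is closed exactly when $(v-K)\cap Q\ne\emptyset$ for every $v\in V_G$. Lemma 3.1 decides this, which proves a).

For arbitrary $K$, Lemma 2.1 shows that $AK+P$ is not closed exactly when $G^*\setminus(K+Q)$ is nonempty. Listing all the inequalities of $Q$, we see that this set has a simple description of polynomial height. By (F2), if it is nonempty, it contains a point $v$ of bounded degree and polynomial size. Such a certificate can be checked by (F1) and Lemma 3.1. Hence the problem is in coNP. □

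## 4 Polytopes near the moment curve

In this section we prove the combinatorial part of the hardness result. Fix $r\ge1$, and let

$$\mu(s):=(s,s^2,\dots,s^r),\qquad M:=\operatorname{conv}\mu([-1,1]),\qquad U_r:=[-1,1]^r.$$

By a *formula* we now mean a Boolean formula in conjunctive normal form, in which no clause contains a variable twice.

For $r=2$, the next lemma is closely related to the NP-hardness of quadratic programming with one negative eigenvalue [11], [10]. We need it for every $r$, although for $r\ge4$ even the chords of the curve lie on the boundary of $M$. The proof combines the folding idea of [3] and [8], the multiplication of factorizations used for cyclic polytopes in [5], and the linearization of [17].

**LEMMA 4.1.** *There are a positive integer $c$ and a polynomial time algorithm with the following property. For a formula $\Phi$ with $k\ge1$ variables, the algorithm constructs a nonempty rational lifted polytope $Y\subseteq\mathbb R^r$ such that, with $\delta:=2^{-ck}$,*

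*a) if $\Phi$ is satisfiable, then $\mu(s)\in Y$ for some $s\in[-1,1]$,*

*b) if $\Phi$ is unsatisfiable, then $Y+3\delta U_r\subseteq M$.*

*Proof.* We work with functions of $b\in\{-1,1\}^k$. Put $b_{k+1}:=1$, $t_0:=0$, and for $j=1,\dots,k$ let

$$\varepsilon_j:=b_jb_{j+1},\qquad u_j:=b_j\sum_{i\le j}2^{i-1}b_i,\qquad t_j:=\varepsilon_ju_j.$$

Then $u_j=2^{j-1}+t_{j-1}\ge1$. The function $t:=t_k=\sum_i2^{i-1}b_i$ satisfies $|t|\le2^k-1$.

The mapping $b\mapsto\varepsilon$ is a bijection of $\{-1,1\}^k$. We regard $\varepsilon$ as a truth assignment, so the literals are the functions $(1\pm\varepsilon_j)/2$. The following functions will be called *basic*:

- the literals,
- the functions $u_j-1$ and $2^k-1\pm t$,
- for each clause, the sum of its literals minus 1.

They have degree at most two in $b$, and they are all nonnegative at a satisfying assignment. Let $\mathcal C_l$ be the convex cone generated by the products of at most $l$ basic functions, including the empty product 1.

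Consider the linear functionals $L$ on the functions of degree at most $4r$ that satisfy

$$L(1)=1,\qquad L(f)\ge0\quad(f\in\mathcal C_{2r}). \tag{2}$$

In terms of the values of $L$ on the multilinear monomials, (2) is a rational linear system of polynomial size. Let $Y$ be the set of points $y\in U_r$ such that

$$y_j=L\bigl((t/2^k)^j\bigr)\quad(j=1,\dots,r)$$

for some $L$ satisfying (2). If $\Phi$ is satisfiable, then evaluation at a satisfying assignment is such a functional, and a) follows.

Fix a rational point $y_0$ and a number $\kappa>0$ with $y_0+\kappa U_r\subseteq M$. If $Y$ is empty, which linear programming detects, then $\Phi$ is unsatisfiable and we output $\{y_0\}$ instead.

From now on let $\Phi$ be unsatisfiable. We first show that

$$(t-s)^2-\tfrac14\in\mathcal C_2\quad\text{for every real }s. \tag{3}$$

Define $s_k:=s$ and $s_{j-1}:=|s_j|-2^{j-1}$. Choose $\sigma_j\in\{-1,1\}$ with $s_j=\sigma_j|s_j|$, and let $\lambda_j:=(1-\sigma_j\varepsilon_j)/2$. Since $u_j-|s_j|=t_{j-1}-s_{j-1}$, we have

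$$(t_j-s_j)^2=(t_{j-1}-s_{j-1})^2+4|s_j|u_j\lambda_j.$$

Summing over $j$ gives

$$(t-s)^2=s_0^2+4\sum_{j=1}^k|s_j|\bigl(\lambda_j+(u_j-1)\lambda_j\bigr). \tag{4}$$

If $|s_0|\ge1/2$, then (3) follows at once. Otherwise, induction gives $1/2\le|s_j|\le2^j-1/2$ for $j\ge1$, so $(t-s)^2-2\sum_j\lambda_j\in\mathcal C_2$. The assignment $\sigma$ violates some clause. All the literals of this clause occur among the $\lambda_j$, hence $\sum_j\lambda_j-1\in\mathcal C_1$. Thus (3) holds in this case too.

Next, let $\|\cdot\|$ be the maximum norm on $[-2^k,2^k]$, and let $\theta:=4^{-k-3}$. We claim that

$$L(q(t))\ge\theta^r\|q\| \tag{5}$$

for every $L$ satisfying (2) and every polynomial $q$ of degree at most $r$ that is nonnegative on this interval.

A nonzero such $q$ is a positive multiple of a product of at most $r$ factors of the forms $2^k\pm t+a$ and $(t-s)^2+a$, where $a\ge0$. Each factor $f$ satisfies $f-\theta\|f\|\in\mathcal C_2$:

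- If $f$ is linear, then $f-(1+a)$ is basic, and $\|f\|=2^{k+1}+a$.
- If $f$ is quadratic and $|s|\le2^{k+1}$, then $f-(1/4+a)\in\mathcal C_2$ by (3), and $\|f\|\le9\cdot4^k+a$.
- If $f$ is quadratic and $|s|>2^{k+1}$, then $s_0=|s|-2^k+1\ge|s|/2$. So $f-(s^2/4+a)\in\mathcal C_2$ by (4), and $\|f\|\le9s^2/4+a$.

Multiplying the factors and applying (2) proves (5).

Finally, let $y\in Y$, and let $\alpha$ be an affine function that is nonnegative on $M$. Applying (5) to $q(t)=\alpha(\mu(t/2^k))$ gives $\alpha(y)\ge\theta^r\alpha(y_0)$. As $\alpha$ was arbitrary,

$$\frac{y-\theta^ry_0}{1-\theta^r}\in M,$$

and consequently $y+\kappa\theta^rU_r\subseteq M$. The last inclusion also holds for $y=y_0$. Choosing $c$ so that $3\cdot2^{-ck}\le\kappa\theta^r$ for all $k\ge1$, we obtain b). □

## 5 Missing extreme rays

In this section we show that any infinite semialgebraic set of missing extreme rays causes hardness. The rays need not be exposed, and they may all lie in a face that is not exposed. For this reason we work with their supporting functionals.

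Let $T\subseteq\mathbb R^p$ be a pointed closed convex cone, where $p\ge2$. Let $D\subseteq T$ be a convex cone, and put

$$E:=E(T,D),\qquad X:=\{h\in T^*:h^Te=0\text{ for some }e\in E\}.$$

**LEMMA 5.1.** *Let $R$ be a polytope whose interior meets $T^*$, and let $Q:=R^*$. Then $Q^*$ meets $\operatorname{int}T^*$, and*

*a) $T\subseteq D+Q+\operatorname{cone}\{e\in E:h^Te=0\text{ for some }h\in R\cap X\}$,*

*b) $(D+Q)\cap h^\perp=D\cap h^\perp$ for every $h\in T^*\cap\operatorname{int}R$.*

*Proof.* We have $Q^*=\operatorname{cone}R$. As $T$ is pointed, $T^*$ is the closure of its interior, so the interiors of $R$ and $T^*$ meet. Therefore $T+Q$ is closed by Theorem 1.1 b). It is also pointed, and so it is generated by its extreme rays.

Each of these rays lies in $Q$, lies in $D$, or is spanned by some $e\in E$. In the last case $e$ is a boundary point of $T+Q$, so $h^Te=0$ for a nonzero $h\in T^*\cap Q^*$. After scaling, $h\in R\cap X$. This proves a).

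Statement b) holds because $h$ is nonnegative on $D$ and positive on $Q\setminus\{0\}$. □

**THEOREM 5.1.** *Suppose that $T$ and $D$ are semialgebraic and that $E$ is infinite. Then there are a real number field and a polynomial time algorithm that assigns to each formula $\Phi$ a lifted cone $Q\subseteq\mathbb R^p$ over this field, such that*

*a) if $\Phi$ is satisfiable, then $T\not\subseteq D+Q$,*

*b) if $\Phi$ is unsatisfiable, then $T\subseteq D+Q$ and $Q^*\cap\operatorname{int}T^*\ne\emptyset$.*

*Proof.* Since $E$ is infinite, $p\ge3$ and $d:=\dim X\ge1$. We use induction on $(p,d)$ in the lexicographic order. The field will be generated by finitely many algebraic constants, chosen independently of $\Phi$.

A *Nash cell* is a submanifold that is the image of some $\mathbb R^j$ under a semialgebraic analytic diffeomorphism. Every semialgebraic set $S$ is a finite disjoint union of Nash cells, and $\dim(\operatorname{cl}S\setminus S)<\dim S$ if $S\ne\emptyset$ ([4], Sections 2.8 and 2.9).

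Decompose $X$ into Nash cells. Remove from each $d$-dimensional cell the closures of the other cells, and decompose what remains again. We obtain finitely many $d$-dimensional Nash cells $N_i\subseteq X$, each open in $\operatorname{cl}X$, such that

$$\dim\Bigl(X\setminus\bigcup_iN_i\Bigr)<d. \tag{6}$$

*Case 1: some cell $N=N_i$ has an affine hull of dimension $r>d$.*

Choose rational points of $\mathbb R^d$ whose images in $N$ affinely span $\operatorname{aff}N$, and pass a polynomial curve with rational coefficients through them. Its image is a semialgebraic analytic curve $\gamma:\mathbb R\to N$. By analyticity, every subarc of $\gamma$ affinely spans $\operatorname{aff}N$.

The Wronskian of linearly independent analytic functions is not identically zero. So after a rational shift of the parameter, the vectors

$$w_j:=\gamma^{(j)}(0)/j!\qquad(j=1,\dots,r)$$

form a basis of the subspace parallel to $\operatorname{aff}N$. Their coordinates are algebraic.

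Let $C_\rho:=\operatorname{conv}\gamma([-\rho,\rho])\subseteq T^*$. For all sufficiently small $\rho>0$,

$$(\operatorname{ri}C_\rho)\cap\operatorname{cl}X=\emptyset. \tag{7}$$

Indeed, $C_\rho$ then lies in a ball in which $\operatorname{cl}X$ coincides with $N$. So a point $h$ of this intersection would belong to $X$, and $h^Te=0$ for some $e\in E$. The functional $e$ is nonnegative on $C_\rho$ and vanishes at a relative interior point, so it vanishes on $C_\rho$. This gives $C_\rho\subseteq X$, contrary to $\dim C_\rho=r>d$.

Define an affine bijection $\Lambda_\rho:\mathbb R^r\to\operatorname{aff}N$ by

$$\Lambda_\rho(y):=\gamma(0)+\sum_{j=1}^r\rho^jy_jw_j.$$

By Taylor's formula, $\Lambda_\rho^{-1}\gamma(\rho s)=\mu(s)+O(\rho)$ uniformly for $|s|\le1$.

Take $Y$ and $\delta=2^{-ck}$ from Lemma 4.1. Put $\rho:=c_2\delta$, where the rational constant $c_2>0$ is so small that (7) holds and

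$$\|\Lambda_\rho^{-1}\gamma(\rho s)-\mu(s)\|_\infty\le\delta\qquad(|s|\le1). \tag{8}$$

Let $M_\rho:=\Lambda_\rho^{-1}C_\rho$, and consider the set

$$Z:=\{\Lambda_\rho(y):y+\delta U_r\subseteq M_\rho\}.$$

It is a compact subset of $\operatorname{ri}C_\rho$, and it has a simple description of height $O(k)$. If $Z$ is nonempty, its distance from $X$ is positive by (7), and hence at least $2^{-O(k)}$ by (F2). So there is an integer constant $c_3$ such that $\eta:=2^{-c_3k}$ satisfies $(Z+\eta U_p)\cap X=\emptyset$.

Now put

$$R_0:=\Lambda_\rho(Y+\delta U_r),\qquad R:=R_0+\eta U_p,\qquad Q:=R^*.$$

A lifted description of $Q$ can be computed in polynomial time.

Suppose that $\Phi$ is satisfiable. By Lemma 4.1 a) and (8), $R_0$ contains a point $h=\gamma(\rho s)\in X$. Choose $e\in E$ with $h^Te=0$. Since $h\in\operatorname{int}R$ and $e\notin D$, Lemma 5.1 b) shows that $e\notin D+Q$.

Suppose that $\Phi$ is unsatisfiable. By Lemma 4.1 b) and (8),

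$$Y+3\delta U_r\subseteq M\subseteq M_\rho+\delta U_r.$$

Comparing support functions gives $Y+2\delta U_r\subseteq M_\rho$. Hence $\emptyset\ne R_0\subseteq Z\subseteq T^*$, and $R\cap X=\emptyset$. Statement b) of the theorem now follows from Lemma 5.1.

In the remaining two cases, every $N_i$ is open in its affine hull. A vector $e\in E$ that is orthogonal to one point of $N_i$ is then orthogonal to all of $N_i$. So the set

$$E_i:=E\cap h^\perp\qquad(h\in N_i)$$

does not depend on the choice of $h$.

*Case 2: some $E_i$ is infinite.*

Choose a nonzero algebraic point $h\in N_i$. Choose a cube $R$ with center $h$ and rational side length such that $R\cap X\subseteq N_i$. Put

$$Q_0:=R^*,\qquad T_1:=T\cap h^\perp,\qquad D_1:=D\cap h^\perp.$$

As $T_1$ is a face of $T$, we have $E(T_1,D_1)=E_i$. Identify $h^\perp$ with $\mathbb R^{p-1}$ by an algebraic orthonormal basis. The induction hypothesis for $(T_1,D_1)$ gives a cone $Q_1\subseteq h^\perp$. Let $Q:=Q_0+Q_1$.

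By Lemma 5.1 b), $(D+Q)\cap h^\perp=D_1+Q_1$, which proves a). If $\Phi$ is unsatisfiable, then Lemma 5.1 a) gives

$$T\subseteq D+Q_0+T_1\subseteq D+Q.$$

In this case there is also a vector $g\in h^\perp$ that is nonnegative on $Q_1$ and positive on $T_1\setminus\{0\}$. For small $\epsilon>0$, the vector $h+\epsilon g$ belongs to $R$ and is nonnegative on $Q_1$. By compactness it is positive on the unit vectors of $T$. Thus it lies in $Q^*\cap\operatorname{int}T^*$, and b) holds.

*Case 3: every $E_i$ is finite.*

The set $E_0:=\bigcup_iE_i$ is finite and semialgebraic, so its points are algebraic. For $D':=D+\operatorname{cone}E_0$, the set $E(T,D')=E\setminus E_0$ is still infinite. The corresponding set $X'$ is contained in $X\setminus\bigcup_iN_i$, so its dimension is less than $d$ by (6).

The induction hypothesis for $(T,D')$ gives a cone $Q'$. Let $Q:=Q'+\operatorname{cone}E_0$. Then $D+Q=D'+Q'$ and $Q^*\cap T^*=(Q')^*\cap T^*$, so both statements follow. □

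*Proof of Theorem 1.2 b).* By Lemmas 2.2 and 2.3, there is a linear surjection $\pi$ with algebraic entries such that, for $D:=\pi K$, the cone $T:=\operatorname{cl}D$ is pointed and $E(T,D)$ is infinite. Let $\mathbb F_0$ contain the entries of $\pi$ and the field of Theorem 5.1. Given a formula $\Phi$, construct the cone $Q$ of that theorem.

If $\Phi$ is unsatisfiable, then $D+Q=T+Q$, which is closed by Theorem 1.1 b). If $\Phi$ is satisfiable, then $T$ is contained in the closure of $D+Q$ but not in $D+Q$.

Write the lifted cone $\pi^{-1}(Q)$ in the form $A^{-1}(\operatorname{cone}B)$. Then

$$K+A^{-1}(\operatorname{cone}B)=\pi^{-1}(D+Q).$$

By Theorem 1.1 a), $AK+\operatorname{cone}B$ is closed if and only if $\Phi$ is unsatisfiable. Together with Section 3, this proves coNP-completeness. □

## 6 Duality and semidefinite examples

In this section we apply the dichotomy to conic programs, and then consider cones defined by linear matrix inequalities.

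Consider the programs

$$\begin{array}{ll}
(P_b):&\inf\ a_1^Tx+a_2^Tu,\quad Ax+Bu=b,\ x\in K,\ u\ge0,\\
(D_b):&\sup\ b^Ty,\quad a_1-A^Ty\in K^*,\ a_2-B^Ty\ge0.
\end{array}$$

We say that *uniform duality* holds if, for every real vector $b$, the two optimal values are equal and the primal value is attained when finite.

**THEOREM 6.1.** *Let $K$ be a fixed semialgebraic closed convex cone. Consider data $A,B,a_1,a_2$ over $\mathbb F$ for which the dual constraints are consistent. Then statements a) and b) of Theorem 1.2 hold for the problem of deciding uniform duality.*

*Proof.* By Lemma 3.1 of [18], for such data uniform duality is equivalent to the closedness of

$$\begin{pmatrix}A\\a_1^T\end{pmatrix}K+\operatorname{cone}\begin{pmatrix}B&0\\a_2^T&1\end{pmatrix}.$$

This is an instance of $\mathrm{CL}(K,\mathbb F)$. Conversely, for $a_1=0$ and $a_2=0$ the dual constraints are consistent, and the displayed cone is $(AK+\operatorname{cone}B)\times\mathbb R_+$. □

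By Section 2, the hard case cannot occur for $n\le3$, nor for a full semidefinite cone of fixed order. It does occur for $n=4$, with rational data.

**THEOREM 6.2.** *Let $K$ be the cone of 3 by 3 positive semidefinite matrices with equal diagonal entries. Then $\mathrm{CL}(K,\mathbb Q)$ is coNP-complete.*

*Proof.* The elements of $K$ are the Gram matrices of three vectors $v_1,v_2,v_3$ of equal length. Passing to the Gram matrix of $v_1-v_3$ and $v_2-v_3$ defines a rational linear surjection $\pi$ from $\operatorname{span}K$ onto the symmetric 2 by 2 matrices. Its kernel is spanned by the all-one matrix $J\in K$.

Three noncollinear points always lie on a sphere. Three collinear points lie on a sphere exactly when two of them coincide. Hence $D=\pi K$ consists of the positive definite matrices and the three rays spanned by $ww^T$, where $w=(1,0)^T$, $(0,1)^T$ or $(1,1)^T$.

So $T$ is the 2 by 2 semidefinite cone, and all but three of its extreme rays are missing from $D$. Thus (1) fails for the face $K^*\cap J^\perp$. The set $X$ is the boundary of $T^*$ with three open rays removed, and has dimension two. Case 1 of Theorem 5.1 applies with $r=3$ and

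$$\gamma(s)=\begin{pmatrix}2+s&(2+s)^2\\(2+s)^2&(2+s)^3\end{pmatrix}$$

for $s$ near $0$. All the constants of the reduction are then rational. □

Finally, we let the cone vary. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals, and that $\forall\mathbb R$ consists of their complements.

**THEOREM 6.3.** *Let $A$ be rational, and let $K$ be given in the input by a rational homogeneous linear matrix inequality. Then deciding whether $AK$ is closed is $\forall\mathbb R$-complete, even if $A$ only deletes one coordinate.*

*Proof.* The cone $AK$ is not closed exactly when, for some $b$, both of the systems

$$Ax=b,\ x\in K\qquad\text{and}\qquad A^Ty\in K^*,\ b^Ty=-1$$

are infeasible. Ramana [14] gives a lifted semidefinite description of $K^*$ of polynomial size. He also gives, for each semidefinite system, an explicit system of polynomial size that is feasible exactly when the first is infeasible. Hence nonclosedness is in $\exists\mathbb R$.

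It is $\exists\mathbb R$-hard to decide whether rational quadratic polynomials $q_l$ have a common zero in the unit ball [16]. Let the vector $z=z(x)$ list the linear forms $(x_i+x_j)/2$, $i\le j$. There are rational affine functions $\alpha_l$ such that $q_l(x)=\alpha_l(x,y)$ whenever $y_i=z_i^2$ for all $i$. Put $w_0:=1+\max_l|\alpha_l(0,0)|$ and

$$S:=\{(x,y,w):\|x\|_2\le1,\ z_i^2\le y_i\le1,\ |\alpha_l(x,y)|\le w\le w_0\ \text{ for all }i,l\}.$$

The set $S$ is compact, and is defined by a linear matrix inequality. On $S$, the concave function $\varphi:=w+\sum_i(y_i-z_i^2)$ is nonnegative and not identically zero. It has a zero in $S$ exactly when the $q_l$ have a common zero in the ball.

Let $K$ consist of the vectors $(x,y,w,\lambda,s)$ such that $(x,y,w,\lambda)\in\operatorname{cone}(S\times\{1\})$ and

$$\begin{pmatrix}w+\sum_iy_i&z^T&\lambda\\z&\lambda I&0\\\lambda&0&s\end{pmatrix}\succeq0.$$

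For $\lambda=1$ this inequality says that $s>0$ and $\varphi\ge1/s$. Deleting $s$ therefore gives the cone over $S\cap\{\varphi>0\}$. By concavity, the latter set is dense in $S$. So the image is closed exactly when $\varphi$ has no zero in $S$. □

**Conclusion.** We have classified the closedness conditions for a fixed semialgebraic closed convex cone and a polyhedral cone given by generators. For finitely completable cones, closedness reduces to finitely many membership tests and can be decided in polynomial time. For all other cones it is coNP-complete over a suitable real number field. Uniform duality of conic programs obeys the same dichotomy. Theorem 1.1 of [18] also covers closed convex sets that are not cones, and we leave their classification open.
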